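# When Hyperparameters Stay Pesky: A Sharp Discount Threshold for Offline Tuning of Tabular Softmax Expected Sarsa

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to tune a reinforcement learning agent from logged data is to let it learn in a calibration model fitted to the log. We ask how accurate this model must be, and how hard the search is, for tabular softmax Expected Sarsa learning for $T$ steps with a constant stepsize. In the worst case over MDPs with $A$ actions, both answers change at one discount $\gamma_A$, about $0.834$ for two actions. For $\gamma\le\gamma_A$ and polynomially bounded rewards and hyperparameter ranges, inverse-polynomial model error and a polynomial grid suffice. For every $\gamma\in(\gamma_A,1)$, with rewards of size $O(\log T)$, a reward error of $2^{-\Omega(T^{1/4})}$ can reverse the ranking of two stepsizes, and tuning the stepsize is NP-hard even in an exact model. For two actions, a chosen initial table and well-separated stepsizes, a reversal occurs with two states and error $e^{-\Omega(T)}$. This matches our upper bound up to the constant in the exponent. Softmax Sarsa and Q-learning stay on the easy side at every discount below one.

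## 1 Introduction

An agent that will learn on a real system has to be configured before it is switched on. Wang et al. (2022) call this problem *Data2Online*. Their solution is to fit a *calibration model* to logged data, run the agent in that model under many hyperparameter settings, and deploy the best setting. They support it with a simulation lemma for online learners and a guarantee for the selected setting. They also hypothesize that performance is smooth on the set of good hyperparameters, and suggest using this to improve the bounds.

Consider an engineer choosing a stepsize for a heating controller. Her model has the right dynamics, and its energy costs are right to many decimal places. She would expect it to rank stepsizes correctly, and she would expect a fine grid to find a good one. We determine when these expectations hold in the worst case for the tabular, constant-stepsize form of the main agent of Wang et al., softmax Expected Sarsa.

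The answer depends on the discount. Let $\gamma_A\in(0,1)$ be the unique solution of

$$
\frac1{\gamma_A}-\operatorname{artanh}\gamma_A=\frac12\ln(A-1). \tag{1}
$$

For two, three and four actions, $\gamma_A$ is about $0.834$, $0.753$ and $0.703$. Up to this threshold both expectations hold, with polynomial bounds. Above it, and so at $\gamma=0.9$ for any number of actions, both can fail.

The examples also show that the two theorems of Wang et al. need amendment. Their simulation lemma omits the effect of reward errors on what the agent learns. Their selection guarantee omits the number of candidates.

In this paper, we first prove a simulation lemma for this agent that covers errors in the model and changes in the hyperparameters (Theorem 1). We then show with a two-state example that its exponential growth above the threshold is necessary (Theorem 2). Next, we build MDPs in which performance, as a function of one hyperparameter, evaluates a given Boolean circuit (Theorem 3). We end with the consequences for hyperparameter search (Theorem 4).

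## 2 Related Problem Settings

The simulation lemma for fixed policies is due to Kearns and Singh (2002), and Lobel and Parr (2024) found its tight form. There, a reward error changes the score of a trajectory but not its probability. For a learning agent it changes both.

Offline evaluation of learning agents was studied by Mandel et al. (2016) and Tang et al. (2022). Guo et al. (2026) analyze how estimation error affects the exploration parameter selected for UCB and Thompson sampling in two-armed Gaussian bandits. Coblin et al. (2026) apply calibration models to an industrial plant, and ask how much predictive accuracy is needed to preserve hyperparameter rankings. We give a worst-case answer for one family of control agents.

Our starting point is the observation that the Boltzmann operator can expand distances and have several fixed points (Littman, 1996; Asadi and Littman, 2017). That work concerns convergence. We study the expected reward of a finite run as a function of the model and the hyperparameters.

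Rough objectives are known in other settings. Sohl-Dickstein (2024) observes fractal boundaries in learning-rate space for neural networks. Sharma (2026) proves hardness results for algorithm configuration, including learning-rate selection over a sample of optimization instances. Our objective is an expectation in a single MDP, for an agent whose action probabilities are analytic in its hyperparameters. We borrow repeated folding from Telgarsky (2016) and signal restoration from von Neumann (1956).

## 3 Problem Formulation

An MDP $M$ has finitely many states, $A\ge2$ actions in each, an initial state $s_0$, a transition kernel $P$, and deterministic rewards with $|r(s,a)|\le r_{\max}$. One possible outcome of a transition is termination, after which the agent restarts from $s_0$. The discount $\gamma\in(0,1)$ is fixed.

The Boltzmann operator at temperature $\tau$ is

$$
B_\tau(x)=\frac{\sum_a x_ae^{x_a/\tau}}{\sum_a e^{x_a/\tau}},\qquad B=B_1 .
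$$

It lies between $\min x$ and $\max x$, and it is at least $\max x-\tau\ln A$. It also satisfies $B_\tau(x+c\mathbf 1)=B_\tau(x)+c$ and $B_\tau(x)=\tau B(x/\tau)$.

The hyperparameters $\lambda=(\alpha,\tau,Q_0)$ are a stepsize $\alpha\in(0,1]$, a temperature and an initial table. We write $q$ for $Q_0$ when the table is constant. In state $s$, the agent draws $a$ with probability proportional to $e^{Q(s,a)/\tau}$, observes $s'$, and updates

$$
Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(r(s,a)+\gamma B_\tau(Q(s',\cdot))\big).
$$

The bootstrap term is zero on termination. Sarsa bootstraps from the next sampled action instead, and Q-learning from the maximum. Performance is the $T$-step objective of Wang et al., normalized to lie in $[-1,1]$:

$$
J_M(\lambda)=\frac1{Tr_{\max}}\,\mathbb E\sum_{t=0}^{T-1}r(s_t,a_t).
$$

Wang et al. allow arbitrary learners and assume nonnegative rewards. Our examples fit their setting if we add $r_{\max}$ to every reward and let the learner subtract it.

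## 4 How Accurate Must the Calibration Model Be?

### 4.1 When Is a Small Error Harmless?

We start by computing how much one bootstrap can magnify an error.

**Lemma 1.** *The Lipschitz constant of $B_\tau$ in the maximum norm is $L=1/\gamma_A$. Moreover, $2\partial_1B-1=L$ at $(2L,0,\dots,0)$.*

*Proof.* By scaling, take $\tau=1$. Let $\pi$ be the softmax of $x$. The partial derivatives $\partial_aB=\pi_a(1+x_a-B)$ sum to one. If none is negative, then $\|\nabla B\|_1=1$. Otherwise, let $I$ index the nonnegative ones and write $\pi(I)=(1+\tanh u)/2$. With $\bar x_I$ the conditional mean of $x$ on $I$,

$$
\|\nabla B\|_1=2\sum_{a\in I}\partial_aB-1=\tanh u+\tfrac12(\bar x_I-\bar x_{I^c})\operatorname{sech}^2u .
$$

Put $\beta=\frac12\ln(A-1)$. In terms of the entropies of the conditional distributions,

$$
\bar x_I-\bar x_{I^c}=2u-H(\pi\mid I)+H(\pi\mid I^c)\le2(u+\beta).
$$

So the norm is at most $\tanh u+(u+\beta)\operatorname{sech}^2u$. This function tends to $\pm1$ at $\pm\infty$ and exceeds $1$ for large $u$. At a critical point, $(u+\beta)\tanh u=1$ and its value is $1/\tanh u$. By (1), its maximum is $1/\gamma_A$. Equality holds for $I=\{1\}$ and $x=(2(u+\beta),0,\dots,0)$. ∎

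**Theorem 1 (Simulation Lemma for Softmax Agents).** *Let $M$ and $\hat M$ share states, actions, $s_0$ and $r_{\max}$. Suppose that $|r-\hat r|\le\varepsilon_r$ and $\|P-\hat P\|_1\le\varepsilon_p$ at every state-action pair. For settings $\lambda$ and $\lambda'$, put*

$$
W=\frac1{\tau'}\max\Big\{\|Q_0'\|_\infty,\frac{r_{\max}}{1-\gamma}\Big\},\qquad
\eta=\Big\|\frac r\tau-\frac{\hat r}{\tau'}\Big\|_\infty+\Big\|\frac{Q_0}\tau-\frac{Q_0'}{\tau'}\Big\|_\infty+\frac{2W|\alpha-\alpha'|}{\alpha}.
$$

*Let $\ell=\gamma/\gamma_A$ for Expected Sarsa, and $\ell=\gamma$ for Sarsa and Q-learning. Then*

$$
|J_M(\lambda)-J_{\hat M}(\lambda')|\le\frac{\varepsilon_r}{r_{\max}}+\varepsilon_pT+\eta\,\Gamma\sqrt T,
\qquad
\Gamma=\begin{cases}1/(1-\ell)&\ell<1,\\ Te^{\alpha(\ell-1)T}&\ell\ge1.\end{cases}
$$

*Proof.* Fix a history of states, actions and terminations. It determines both scaled tables $X=Q/\tau$ and $X'=Q'/\tau'$. Let $D_t$ be their distance in the maximum norm after $t$ updates, and let $Y,Y'$ be the scaled targets. The entries of $X'$ and the target $Y'$ are bounded by $W$.

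After an update, the difference in the updated entry is

$$
(1-\alpha)(X-X')+\alpha(Y-Y')+(\alpha-\alpha')(Y'-X').
$$

The discounted bootstrap term is $\ell$-Lipschitz, by Lemma 1 in the case of Expected Sarsa. Hence

$$
D_0\le\eta,\qquad D_{t+1}\le\max\{D_t,\ (1-\alpha+\alpha\ell)D_t+\alpha\eta\}. \tag{2}
$$

Induction gives $D_t\le\eta\Gamma$ for $t<T$.

By Hoeffding's lemma, softmax distributions whose logits differ by at most $D$ have KL divergence at most $D^2/2$. Run both agents with the kernel $P$, each receiving its own rewards. The chain rule and Pinsker's inequality bound the total variation between their histories by $\eta\Gamma\sqrt T/2$. Replacing $P$ by $\hat P$ adds at most $\varepsilon_pT/2$. The score of a history lies in $[-1,1]$, and rescoring it with $\hat r$ changes it by at most $\varepsilon_r/r_{\max}$. ∎

The first two terms are those of Theorem 1 of Wang et al. The third is missing there because their proof removes rewards from the history. That step is valid if the learner ignores rewards, or if it receives the same rewards in both MDPs.

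**Corollary 1.** *Fix $\gamma$ with $\ell\le1$. Let $\Lambda$ be a box of triples $(\alpha,\tau,q)$, and let $K$ bound $1/\alpha$, $\tau$, $1/\tau$, $|q|$, $r_{\max}$ and $1/r_{\max}$. Suppose that $\varepsilon_r$ and $\varepsilon_p$ are below a suitable inverse polynomial in $T,K,1/\varepsilon$. Then grid search in $\hat M$ returns an $\varepsilon$-optimal point of $\Lambda$ for $M$ with probability $1-\delta$. It uses a grid $G$ of polynomial size and $O(\varepsilon^{-2}\ln(|G|/\delta))$ runs per point.*

*Proof.* By Theorem 1, $J_M$ has a polynomial Lipschitz constant on $\Lambda$, and $|J_M-J_{\hat M}|\le\varepsilon/8$. Choose $G$ to contain an $\varepsilon/2$-optimal point. Hoeffding's inequality and a union bound over $G$ make all sampling errors at most $\varepsilon/8$. ∎

Rounding errors enter (2) as reward errors do, so this search can be run in polynomial time.

### 4.2 A Failure Case with Two States

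Above the threshold, Theorem 1 asks for rewards accurate to $O(T)$ bits. The next result shows that this many can be needed.

**Theorem 2.** *Let $A=2$, $\tau=1$ and $\gamma\in(\gamma_2,1)$. There are $c>0$, $r_{\max}$ and a table $Q_0$, depending only on $\gamma$, with the following property. Let $0<\alpha_1\le c\alpha_2$ and $\alpha_2\le1$, and let $T$ be sufficiently large. Then there are two-state MDPs $M_+$ and $M_-$, with the same deterministic transitions and rewards within $2e^{-\alpha_1T}$ of each other, in which Expected Sarsa satisfies*

$$
J_{M_+}(\alpha_2)\ge J_{M_+}(\alpha_1)+c,\qquad J_{M_-}(\alpha_1)\ge J_{M_-}(\alpha_2)+c .
$$

*Proof.* **Constants.** With $f(x)=x\tanh x$,

$$
B(x_1,x_2)=\frac{x_1+x_2}2+f\Big(\frac{x_1-x_2}2\Big).
$$

On $(0,L)$, the function $f''(x)=2\operatorname{sech}^2x\,(1-x\tanh x)$ is positive and has negative derivative. Also $f'(0)=0$ and $f'(L)=L$. So some $d_0$ has $\gamma f'(d_0)=1$ and $f''(d_0)>0>f'''(d_0)$. For $d$ near $d_0$, define

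$$
h(z)=\gamma\,\frac{f(d+z)-f(d-z)}2,\qquad
\mu(z)=\frac{\gamma}{1-\gamma}\Big(\frac{f(d+z)+f(d-z)}2-f(d)\Big).
$$

At $d=d_0$, every small enough $z_+>0$ satisfies

$$
h(z_+)<z_+,\qquad |\mu'|<\tfrac12\text{ on }[0,z_+],\qquad f'>1\text{ on }[d-z_+,d+z_+].
$$

Fix such a $z_+$. Then take $d$ slightly above $d_0$, so that these inequalities persist and $h'(0)>1$. Choose $g>1$ and $z_-\in(0,z_+)$ with $h(z)\ge gz$ on $[0,z_-]$.

**The MDP.** The states are $u$ and $v$. Action 1 stays and action 2 switches. Choose $p\in\mathbb R^2$ with $p_1-p_2=2d$ and $B(p)=0$, and initialize both rows of the table to $p$. Put $\varepsilon=e^{-\alpha_1T}$. Action $a$ pays $p_a+\varepsilon$ if it leads to $u$, and $p_a-\varepsilon$ if it leads to $v$. We add a shaping reward at the end.

Write $Q(u,\cdot)=p+(w_1,-w_3)$ and $Q(v,\cdot)=p+(-w_4,w_2)$. Let $U$ and $V$ be the values of $B$ on these two rows. Each step moves one coordinate of $w$ a fraction $\alpha$ of the way to the same coordinate of

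$$
G(w)=\varepsilon\mathbf 1+\gamma(U,U,-V,-V).
$$

Consider the curve $w(z)=z\mathbf 1+\mu(z)(1,1,-1,-1)$ for $z\in[0,z_+]$. Its coordinates have slopes in $[\frac12,\frac32]$, and substitution gives

$$
G(w(z))=w(z)+(\varepsilon+h(z)-z)\mathbf 1. \tag{3}
$$

On the box $0\le w\le w(z_+)$, half the action gap in each state lies in $[d-z_+,d+z_+]$. There $\partial_1B>0>\partial_2B$, so $G$ is monotone in the coordinatewise order. For large $T$, (3) shows that the box is invariant.

**The larger stepsize.** Call a stretch of time that updates all four entries a round. Action probabilities are bounded below in the box, so a round has expected length $O(1)$.

Suppose that $w\ge w(z)$ with $z\le z_-$. By monotonicity and (3), this stays true. Moreover, every coordinate updated afterwards exceeds that of $w(z)$ by at least $\alpha_2(\varepsilon+(g-1)z)$. After one round we may therefore replace $z$ by

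$$
\min\{z_-,\ z+\tfrac23\alpha_2(\varepsilon+(g-1)z)\}.
$$

Starting from $z=0$, we reach $w\ge w(z_-)$ in expected time $O(\ln(1/\varepsilon)/\alpha_2)=O(\alpha_1T/\alpha_2)$.

From then on, the switching probability is at most $\pi_u=(1+e^{2(d+z_-)})^{-1}$ in $u$. It is at least $\pi_v=(1+e^{2(d-z_-)})^{-1}>\pi_u$ in $v$. The numbers of switches in the two directions differ by at most one. So the expected times spent in the two states during this phase satisfy $\pi_vT_v\le\pi_uT_u+1$. For $\alpha_1/\alpha_2$ small enough, the expected fraction $F$ of the whole run spent in $u$ is at least $\frac12+c_1$, where $c_1>0$ depends only on $\gamma$.

**The smaller stepsize.** When $\varepsilon=0$, the vector $w$ stays at zero. Since $\ell<1.2$, recursion (2) gives $\|w\|_\infty\le\varepsilon Te^{0.2\alpha_1T}=o(1)$ throughout the run. The two switching probabilities are then within $o(1)$ of the same constant, and counting switches gives $F=\frac12+o(1)$.

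**Performance.** Replacing $\varepsilon$ by $-\varepsilon$ exchanges the roles of $u$ and $v$. Now put $\Phi(u)=K$ and $\Phi(v)=-K$. Add $\Phi(s)-\gamma\Phi(s')$ to each reward, and add $\Phi(s)$ to $Q_0(s,\cdot)$. This shifts each row of the table by a constant for all time, so behavior is unchanged (Wiewiora, 2003).

The expected average reward gains $(1-\gamma)K(2F-1)+O(K/T)$. The unshaped rewards are bounded by $\|p\|_\infty+1$. Choose $K$ with $(1-\gamma)Kc_1\ge3(\|p\|_\infty+1)$. The two signs of $\varepsilon$ then give $M_+$ and $M_-$. ∎

Reward errors arise whenever a model generalizes between states, as the nearest-neighbor model of Wang et al. does. In that situation, Theorem 2 gives a lower bound on the size of the log.

**Corollary 2.** *In the setting of Theorem 2, add a context $x\in[0,1]$ that is constant along trajectories, and let rewards be $1$-Lipschitz in $x$. Suppose that deployment has $x=\frac12$, and that the log has $N$ independent records with uniform state, action and context. If $N\le e^{\alpha_1T}/6$, then every rule for choosing between $\alpha_1$ and $\alpha_2$ loses at least $c$ with probability at least $1/3$ in some such environment.*

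*Proof.* Replace $\pm\varepsilon$ by $\pm\max\{0,\varepsilon-|x-\frac12|\}$. The two logs can be coupled to agree except with probability $2N\varepsilon\le1/3$. The two error probabilities therefore sum to at least $2/3$. ∎

Offline RL is easy in these environments. Nearest neighbors recover the transitions and estimate the rewards to within $O(1/N)$ with high probability. A near-optimal fixed policy can thus be found from a log whose size does not depend on $T$.

## 5 Programming the Sensitivity Curve

Theorem 2 uses two actions and a table initialized at an unstable fixed point. We now allow any $A$ and any constant initialization. Fix $\gamma\in(\gamma_A,1)$ for the rest of the paper. The agent is Expected Sarsa.

### 5.1 Computing with Action Values

A *network* is a finite directed acyclic graph with designated input nodes and one output node. Every non-input node $s$ has $A$ outgoing edges. Edge $a$ carries a reward and leads to a node $s_a$, or to termination, which has value zero. Given the values of the inputs, define

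$$
V(s)=B_\tau\big((r(s,a)+\gamma V(s_a))_a\big).
$$

We write $N_\tau(x)$ for the output value and $N$ for $N_1$. The size is the number of non-input nodes. Networks can be composed, and they compute $x\mapsto\gamma x$ exactly. Constants can be added to inputs and outputs by changing rewards.

By Lemma 1, some rational $p^0$ has $g:=\gamma(2\partial_1B(p^0)-1)>1$. Put $p=p^0-B(p^0)\mathbf 1$. The *amplifier* $F_k(x)=u_k$ is the network given by $u_0=x$, $v_0=0$ and

$$
u_{j+1}=B_\tau\big(p+\gamma(u_j,v_j,\dots,v_j)\big),\qquad
v_{j+1}=B_\tau\big(p+\gamma(v_j,u_j,\dots,u_j)\big).
$$

For $|x|\le1$, its output is bounded in absolute value by $K_0=\max\{1,\|p\|_\infty/(1-\gamma)\}$.

**Lemma 2.** *At $\tau=1$, the functions $F_k(2g^{-k}y)$ converge locally uniformly to a bounded $C^1$ function $\psi(y)$ with $\psi(0)=0$ and $\psi'(0)=1$.*

*Proof.* Let $h_-$ and $h_+$ be the odd and even parts of $z\mapsto B(p+\gamma(z,-z,\dots,-z))$. Then $h_-'(0)=g$ and $h_+(0)=h_+'(0)=0$. The quantities $z_j=(u_j-v_j)/2$ and $\mu_j=(u_j+v_j)/2$ satisfy

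$$
z_{j+1}=h_-(z_j),\qquad \mu_{j+1}=\gamma\mu_j+h_+(z_j).
$$

Since $h_-$ is analytic and $g>1$, Koenigs' theorem (Milnor, 2006, Theorem 8.2) gives an analytic $\chi$ near zero with $\chi(0)=0$, $\chi'(0)=1$ and $\chi(gy)=h_-(\chi(y))$. This equation extends $\chi$ to $\mathbb R$.

Write $z_0=g^{-k}y=\chi(g^{-k}y_k)$, so that $y_k\to y$ locally uniformly. Then

$$
u_k=\chi(y_k)+\sum_{i=1}^k\gamma^{i-1}h_+\big(\chi(g^{-i}y_k)\big)+\gamma^kg^{-k}y .
$$

The corresponding infinite series in $y$ and its derivative converge locally uniformly. This defines $\psi$ and gives its value and derivative at zero. Finally, $|\psi|\le K_0$. ∎

Fix $y_0>0$ such that $\psi$ is strictly increasing on $[-y_0,y_0]$. Fix $\rho>0$ with $[-\rho,\rho]\subset\psi([-y_0,y_0])$.

**Lemma 3.** *At $\tau=1$, every continuous function $f$ from a compact subset of $\mathbb R^d$ to $[-\rho,\rho]$ is a uniform limit of networks with rational rewards.*

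*Proof.* Take a node with reward vector $r$ whose first edge leads to an input and whose other edges terminate. Its derivative at zero is $\gamma\partial_1B(r)$. This takes both signs as $r$ varies, so it takes all values near zero. Next, take a zero-reward node with two edges to networks that vanish at zero, and with its other edges terminating. Its gradient at zero is $\gamma/A$ times the sum of theirs. Hence every sufficiently small vector is $\nabla N(0)$ for some network with $N(0)=0$.

Choose integers $j_k$ with $\gamma<g^k\gamma^{j_k}\le1$, and pass to a subsequence on which this product tends to $\theta>0$. For a fixed integer $i$ and real $b$, Lemma 2 gives

$$
F_k\big(N(\gamma^{j_k-i}x)+2g^{-k}b\big)\longrightarrow\psi\big(\tfrac12\theta\gamma^{-i}\nabla N(0)\cdot x+b\big)
$$

locally uniformly. So every $\psi(w\cdot x+b)$ is a limit of networks. By composition, so is every function $\psi(\sum_jc_j\psi(w_j\cdot x+b_j))$.

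For a continuous $\psi$ that is not a polynomial, the inner sums are dense in the continuous functions on any compact set (Leshno et al., 1993). Our $\psi$ is bounded and nonconstant, so this applies. Approximate $\psi^{-1}\circ f$ by such a sum, and then perturb the rewards to be rational. ∎

Call a value *true* if it is at least $0.9\rho$, and *false* if it is at most $-0.9\rho$. Put $c_0=\frac12\min\{|\psi(y)|:y_0/g^2\le|y|\le y_0\}$. Choose continuous functions into $[-\rho,\rho]$ as follows, where clip is projection onto that interval.

| Gadget | Requirement |
|---|---|
| Test | $-\rho$ on $[-c_0/2,c_0/2]$, and $\rho$ outside $(-c_0,c_0)$ |
| Fold | $-\rho$ at $\pm0.9\rho$, and $\rho$ at $\pm0.5\rho$ |
| Bit$_1$ | $-\rho$ for $z\le0.1\rho$, and $\rho$ for $z\ge0.5\rho$ |
| Bit$_0$ | Bit$_1(-z)$ |
| And, Or, Not | $\operatorname{clip}(2\min\{z,z'\})$, $\operatorname{clip}(2\max\{z,z'\})$, $\operatorname{clip}(-2z)$ |

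By Lemma 3, fixed networks approximate these functions with error below $\rho/10$ on inputs bounded by $\max\{K_0,2\rho\}$. From now on the names refer to those networks. By continuity, there is a rational $\tau_-<1$ such that the error bounds hold for all $\tau\in[\tau_-,1]$. We also require $|B_\tau(p)|\le(1-\gamma)c_0/2$ on this interval.

For small $\Delta\ne0$, choose $k$ with $y_0/g^2\le g^k|\Delta|/2\le y_0$. The *detector* $D_\Delta=\text{Test}\circ F_k$ has size $O(\log(1/|\Delta|))$ and two properties.

- At $\tau=1$, the value $D_\Delta(\Delta)$ is true, by Lemma 2.
- For every $\tau\in[\tau_-,1]$, the value $D_\Delta(0)$ is false. Indeed, on this input $u_j=v_j$ and $u_{j+1}=\gamma u_j+B_\tau(p)$, so $|u_k|\le c_0/2$.

### 5.2 From Action Values to Performance

A *sweep* $\Lambda$ varies one hyperparameter over a fixed nondegenerate interval and holds the others fixed. We allow three kinds:

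1. $\alpha\in[\alpha_-,\alpha_+]\subset(0,1]$, with $\tau=1$;
2. $q\in[q_-,q_+]$, with $\tau=1$ and $\alpha<1$;
3. $\tau\in[\tau_-,1]$.

Let $\lambda_0$ and $\lambda_1$ be its lower and upper endpoints, and let $\alpha_{\min}$ be its smallest stepsize. For a size parameter $n$, set

$$
T=n^4,\qquad R=\Big\lceil\frac{5\ln n}{\alpha_{\min}}\Big\rceil,\qquad
x_\lambda=(1-\alpha)q-\alpha R,\qquad \sigma(\lambda)=B_\tau(x_\lambda,0,\dots,0).
$$

An action that terminates with reward $-R$ has value $x_\lambda$ after one use. It is then unlikely to be tried again, so it stores a record of $\lambda$.

**Lemma 4.** *Fix a sweep, $\delta>0$ and $b>0$, and let $n$ be sufficiently large. Let $N$ be a one-input network of size at most $n$, with rewards bounded by $b$. There is an MDP with $O(n)$ states and $r_{\max}=R$ such that, for all $\lambda\in\Lambda$,*

$$
N_\tau(\sigma(\lambda))\le-\rho/2\ \Rightarrow\ J(\lambda)\ge1-\delta,\qquad
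N_\tau(\sigma(\lambda))\ge\rho/2\ \Rightarrow\ |J(\lambda)|\le\delta .
$$

*Its transitions do not depend on the rewards of $N$.*

*Proof.* **The MDP.** Each episode starts with a corridor of $n$ states, in which every action moves forward. The last of them leads with probability $\frac12$ to a state $j_1$, and otherwise to a uniformly chosen node of the network. The nodes are states, and the edges are their actions. The input node $s_{\rm in}$ terminates under every action. It pays $-R$ for action 1 and zero otherwise.

There are *judges* $j_1,\dots,j_m$, where the constant $m$ is chosen below. At a judge, action 1 leads to the output node, and the other actions lead to the next judge. From $j_m$, the other actions lead to an absorbing state $\star$ with probability $\kappa$, and terminate otherwise. The corridor and the judges pay zero, and $\star$ pays $R$ on every step.

We analyze an auxiliary process in which entering $\star$ is replaced by terminating with a *mark*. It agrees with the real process until the first mark. Its episodes have lengths between $n$ and $3n$, so it suffices to follow $n^3$ of them.

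**The stored value.** We always have $Q(s_{\rm in},1)\le q$, and the other entries of that row lie between $q$ and zero. So $|B_\tau(Q(s_{\rm in},\cdot))|\le|q|+\ln A$. By induction, all entries except $Q(s_{\rm in},1)$ are bounded by a constant $W$.

Every action therefore has probability at least a positive constant, except $(s_{\rm in},1)$ after its first use. Until its second use, that action has probability at most $e^{(x_\lambda+W)/\tau}=O(n^{-5})$ per visit. With probability $1-O(n^{-2})$, there is no second use.

**Convergence.** Define $Q^*$ on the network and the judges by backward induction from $Q^*(s_{\rm in},\cdot)=(x_\lambda,0,\dots,0)$. Let $\operatorname{ht}(s)\le2n$ be the largest number of steps from $s$ to termination. Put

$$
E=\max_{s,a}\,(2L)^{-\operatorname{ht}(s)}|Q(s,a)-Q^*(s,a)| .
$$

Just after the first use of $(s_{\rm in},1)$, we have $E=O(1)$. By Lemma 1, updating any other entry leaves it with weighted error at most

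$$
(1-\alpha)E+\alpha\gamma L\cdot\frac E{2L}\le(1-\alpha/2)E .
$$

So $E$ does not increase, and it shrinks by the factor $1-\alpha/2$ whenever all those entries have been updated.

Each of them is used in a given episode with conditional probability $\Omega(1/n)$, and so is $(s_{\rm in},1)$ until its first use. A block of $O(n\log n)$ episodes therefore uses them all with probability $1-n^{-2}$. After $O(n)$ blocks, the unweighted errors are at most $1/n$.

Call an episode *settled* if the entries of all judges are within $1/n$ of $Q^*$ when it starts. We have shown that, with probability $1-o(1)$, all episodes after the first $n_0=O(n^2\log n)$ are settled.

**The verdict.** Let $y=N_\tau(\sigma(\lambda))$. By backward induction, the value of every judge under $Q^*$ lies between $0$ and $\gamma y$. For $a\ne1$, the gap $Q^*(j_i,1)-Q^*(j_i,a)$ therefore has the sign of $y$ and magnitude at least $\gamma(1-\gamma)|y|$.

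Put $p_0=1-1/A$. In a settled episode, the agent passes each judge with probability at least $p_0$ if $y\le-\rho/2$. It does so with probability at most $\vartheta p_0$ if $y\ge\rho/2$, where $\vartheta<1$ depends only on $\gamma$ and $A$.

Take a small rational $\xi>0$, choose $m$ with $\vartheta^m\le\xi^2$, and set $\kappa=2p_0^{-m}/(\xi n^3)$.

- If $y\ge\rho/2$, a settled episode is marked with conditional probability at most $\xi/n^3$. The probability of any mark is at most $\xi+n_0\kappa+o(1)=\xi+o(1)$.
- If $y\le-\rho/2$, a settled episode is marked with conditional probability at least $1/(\xi n^3)$. Except with probability $e^{-1/\sqrt\xi}+o(1)$, a mark occurs within $n_0+\lceil\sqrt\xi\,n^3\rceil$ episodes. These take at most $(3\sqrt\xi+o(1))T$ steps.

Rewards outside $\star$ contribute at most $b/R+1/n=o(1)$ to $|J|$. A sufficiently small $\xi$ gives the claim. ∎

### 5.3 Reading the Hyperparameter

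**Theorem 3.** *Fix $\gamma\in(\gamma_A,1)$, a sweep $\Lambda$ and $\delta>0$. There is $c>0$ such that the following holds for all large $n$, with $T=n^4$, and all $k\le cn$. There are a map $\operatorname{code}:\Lambda\to\{0,1\}^k$ and nonempty intervals $\Lambda_x\subset\operatorname{code}^{-1}(x)$, one for each $x\in\{0,1\}^k$. For every Boolean circuit $f$ with $k$ inputs and at most $cn$ gates of fan-in at most two, some MDP with $O(n)$ states and $r_{\max}=O(\log n)$ satisfies*

$$
J(\lambda)\ge1-\delta\ \text{ if }\lambda\in\Lambda_x\text{ and }f(x)=1,\qquad
|J(\lambda)|\le\delta\ \text{ if }f(\operatorname{code}(\lambda))=0 .
$$

*If $\gamma$ and the sweep are rational, then the MDP, and the code of a rational $\lambda$, can be computed in polynomial time.*

*Proof.* We have $\sigma(\lambda)=x_\lambda e^{x_\lambda/\tau}/(e^{x_\lambda/\tau}+A-1)$. This tends to zero uniformly on $\Lambda$ and has magnitude at least $n^{-O(1)}$. In the three sweeps, the ratio $\sigma(\lambda_1)/\sigma(\lambda_0)$ tends respectively to $0$, to $e^{(1-\alpha)(q_+-q_-)}\ne1$, and to $\infty$. So $\Delta=\sigma(\lambda_1)-\sigma(\lambda_0)$ satisfies $n^{-O(1)}\le|\Delta|=o(1)$.

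Evaluating all gadgets at the temperature of $\lambda$, define the continuous functions

$$
z_1(\lambda)=D_\Delta\big(\sigma(\lambda)-\sigma(\lambda_0)\big),\qquad z_{i+1}(\lambda)=\text{Fold}(z_i(\lambda)).
$$

The detector has size $O(\log n)$, and $z_1$ is false at $\lambda_0$ and true at $\lambda_1$.

Suppose that $z_i$ takes both a false and a true value on some interval. Then it maps one closed subinterval onto $I_0=[-0.9\rho,-0.5\rho]$, and another onto $I_1=[0.5\rho,0.9\rho]$. On each of these, $z_{i+1}$ again takes both a false and a true value. Induction gives a binary tree of nested intervals whose leaves $\Lambda_x$ satisfy $z_i(\Lambda_x)\subset I_{x_i}$ for all $i\le k$.

Let bit $i$ of $\operatorname{code}(\lambda)$ be $1$ exactly when a fixed approximation of $z_i(\lambda)$, accurate to $\rho/20$, is positive. The code equals $x$ on $\Lambda_x$.

Use De Morgan's laws to write $f$ as a circuit of And and Or gates on literals. Feed it Bit$_1(z_i)$ for the literal $x_i$, and Bit$_0(z_i)$ for its negation.

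For every $\lambda$, each literal that is false under $\operatorname{code}(\lambda)$ receives a false value. An And with one false input is false whatever its other input, and an Or with two false inputs is false. So every gate that evaluates to $0$ on $\operatorname{code}(\lambda)$ has a false value. If $\lambda\in\Lambda_x$, the true literals also receive true values, and so every gate that evaluates to $1$ is true.

Append a Not gadget. For small $c$, the whole network has size at most $n$, and its rewards are bounded by a constant. Apply Lemma 4.

Every node is $L$-Lipschitz. Rounding rewards to $O(n)$ bits therefore moves the output by less than $\rho/10$, which is within the margin of Lemma 4. The same precision suffices to compute the code. All gadgets are fixed independently of $n$ and $f$, so both computations take polynomial time. ∎

## 6 The Limits of Hyperparameter Search

We can now see what may go wrong with a search, including one that has an exact model.

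**Theorem 4.** *Fix $\gamma\in(\gamma_A,1)$, a sweep $\Lambda$ and $\delta\in(0,1/4)$. There is $c>0$ such that the following hold for all large $n$, with $T=n^4$ and $k=\lfloor cn\rfloor$. All MDPs have $O(n)$ states and $r_{\max}=O(\log n)$.*

*(a) For a stepsize sweep, there are $M$ and $\hat M$ with the same transitions and rewards within $2^{-k}$, such that*

$$
J_M(\alpha_+),\,J_{\hat M}(\alpha_-)\ge1-\delta,\qquad J_M(\alpha_-),\,J_{\hat M}(\alpha_+)\le\delta .
$$

*(b) In some MDP, $\Lambda$ contains $2^{k-1}$ disjoint intervals, on each of which $J$ takes both a value at most $\delta$ and a value at least $1-\delta$.*

*(c) For any set of fewer than $2^k$ candidates, some MDP has $J\le\delta$ at all of them and $\max_\Lambda J\ge1-\delta$.*

*(d) There are an MDP and $2^k$ candidates with the following property. Give each candidate $\nu\le k/(6\log_2n)$ independent runs in that MDP, and select the best average. With probability $1-o(1)$, the selected candidate is worse than the best one by at least $1-2\delta$.*

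*(e) Let $\gamma$ and the sweep be rational. Given the MDP, and $T$ in unary, it is NP-hard to distinguish $\max_\Lambda J\ge1-\delta$ from $\max_\Lambda J\le\delta$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time method finds a $(1-3\delta)$-optimal setting with probability $2/3$.*

*Proof.* Take $c$ small enough that the networks and circuits below meet the size limits of Lemma 4 and Theorem 3.

(a) Add a node whose actions all terminate, paying $0$ in $M$ and $2^{-k}$ in $\hat M$. Apply $D_{2^{-k}}$ to its value. The result is false in $M$ and true in $\hat M$. The signal $z_1$ is false at $\alpha_-$ and true at $\alpha_+$. Form the exclusive or of the two signals from And, Or and Not. Negate it, and apply Lemma 4.

(b) Take $f(x)=x_k$ in Theorem 3, and use the intervals at depth $k-1$ of the tree.

(c) Some string $x^*$ is not the code of any candidate. Let $f$ accept only $x^*$.

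(d) Let $f$ accept only $x^*$, and take one candidate from each $\Lambda_x$. One candidate has $J\ge1-\delta$, and the others have $J\le\delta$.

In the first episode the judges act uniformly. So every run enters $\star$ in that episode with probability $1/(\xi n^3)\ge n^{-3}$, and it then earns $R(T-n-m)$. Each bad candidate does this in all its runs with probability at least $n^{-3\nu}\ge2^{-k/2}$. With probability $1-o(1)$, one of the $2^k-1$ bad candidates does so.

With probability $1-O(\nu/n^3)$, no run of the good candidate enters $\star$ in its first episode. Each of its runs then crosses the corridor twice and earns at most $R(T-2n)$, which is less.

(e) Apply Theorem 3 to a 3-CNF formula $f$. If $f$ is unsatisfiable, then $J\le\delta$ everywhere. If it is satisfiable, then $\max_\Lambda J\ge1-\delta$. In that case, a $(1-3\delta)$-optimal setting has $J\ge2\delta$, so its code satisfies $f$. ∎

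Part (b) rules out the smoothness hypothesis of Wang et al. as a worst-case statement. One of its intervals is exponentially short in $n$, and $J$ rises continuously from $\frac12$ to $1-\delta$ inside it. Discarding poor settings therefore does not leave a set on which $J$ has a polynomial Lipschitz constant.

Part (d) concerns their Theorem 2, which bounds the loss in an exact model by $O(\nu^{-1/2})$ for any number of candidates. Their proof applies Hoeffding's inequality to the selected candidate, which depends on the runs. A union bound over the candidates repairs this. Part (d) shows that the resulting logarithm is necessary up to a factor $O(\log T)$, even when a single scalar is tuned.

Part (e) applies to every efficient search method, including Bayesian optimization and the cross-entropy method. The hard instances meet the parameter bounds of Corollary 1, so $\gamma_A$ is the exact boundary. On the same MDPs, Sarsa can be tuned in polynomial time.

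## 7 Conclusion

In this work, we determined when offline tuning of tabular softmax Expected Sarsa has polynomial worst-case guarantees. Up to the discount $\gamma_A$, a moderately accurate model and a grid are enough. Above it, rankings can depend on exponentially small reward errors, and search is NP-hard even in an exact model. Bootstrapping from a sampled action, or from the maximum, removes both problems.

The examples are adversarial, and they do not show that common environments behave this way. They assume exact or polynomially precise arithmetic, and they do not cover eligibility traces or Adam. The temperature sweep is confined to a short fixed interval. The exponent in Theorem 2 has the optimal order in $T$, but we do not know the best exponent for the number of peaks in Theorem 4. It is also open whether stepsize tuning remains NP-hard when $r_{\max}/\tau$ is bounded by a constant.
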